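\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ML}{\mathcal{M}}
\newcommand{\sm}{\setminus}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{A Necessary and Sufficient Condition for Identifiability of the Hub Model via Curves of Genus One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hub model infers a latent directed network from the groups that its members form. Sufficient conditions for identifiability are known, and Zhao and Weko asked for a necessary and sufficient one. This paper gives such a condition by determining all pairs of networks that generate the same distribution of groups. The only assumptions are that each hub forms groups with positive probability and includes no other node with certainty. Every such pair is assembled, by three elementary operations, from two explicit families. The first consists of matrices built from the Weierstrass zeta function and its degenerations, and the second of bordered Cauchy matrices. When the relationships on which the two networks disagree form a 3-connected graph, the pair belongs to the first family. We also prove that the probabilities of groups with at most five members determine the whole distribution, whatever the size of the network, and that five cannot be replaced by four.
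\end{abstract}

\section{INTRODUCTION}

In the social sciences and in studies of animal behavior, the relationships between individuals often cannot be recorded. What can be recorded is which individuals were seen together. \citet{ZW} introduced the \textit{hub model} to recover a network from such grouped data. Each group is formed by an unobserved hub $i$, who includes every other node $j$ independently with probability $A_{ij}$. The matrix $A$ is the object of interest, so the first question is whether the distribution of the groups determines it.

Two sufficient conditions have been published. \citet{ZW} proved identifiability within the class of symmetric matrices, and posed the problem of finding a necessary and sufficient condition (Section 3.3 of the arXiv version). \citet{ZBW} removed symmetry. They require instead that any two possible hubs be distinguished by a \textit{follower}, that is, by a node that never forms a group; see also \citet{He}. Their result does not apply when two hubs treat the followers alike. Nor does it apply to the original setting, in which every node can be a hub.

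We solve the problem of Zhao and Weko for the asymmetric model, under the two basic assumptions of \citet{ZBW}: every hub has positive probability, and $A_{ij}<1$ for $i\neq j$. Zeros and ties in $A$ are allowed, and no genericity is assumed. After a change of variables, two networks generate the same data when two matrices $C$ and $D$ satisfy
\begin{equation}\label{main}
\sum_{i\in S}\ \prod_{j\in S\sm\{i\}} C_{ij}=\sum_{i\in S}\ \prod_{j\in S\sm\{i\}} D_{ij}\qquad\text{for every set } S .
\end{equation}
Theorem \ref{thm:class} lists all solutions of this system, and Theorem \ref{thm:iden} translates the list into a criterion for identifiability.

The answer involves elliptic curves. Give each node $j$ two points $p_j,q_j$ on an elliptic curve, and a function $\phi_j$ whose only poles are simple poles at these points, with residues $1$ and $-1$. By the residue theorem, $C_{ij}=\phi_j(p_i)$ and $D_{ij}=\phi_j(q_i)$ satisfy \eqref{main}. Our main work is the converse. If the entries where $C$ and $D$ differ form a 3-connected graph, we reconstruct from the two matrices a possibly singular curve of genus one that produces them in this way. Graphs of lower connectivity contribute one more family and three ways of combining or modifying solutions.

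Our second result concerns which data carry the information. The published proofs for the hub model use groups with at most three members. Theorem \ref{thm:five} shows that in general five members are needed, and that five always suffice.

Several other lines of work are related. Unrestricted Bernoulli mixtures are not identifiable \citep{Gyl}. \citet{AMR} studied their generic identifiability, and \citet{GX} found an exact condition for a different restricted class, the DINA model. Residue identities such as \eqref{main} are classical. They underlie the integrable systems of \citet{Ruij}, whose functional equation for one unknown function was solved by \citet{BB}. In our problem the unknowns are arbitrary finite matrices, and no curve or function is given in advance. Elliptic curves are also known to produce multiple decompositions of certain tensors \citep{CO}. In form, our classification resembles that of matrices with equal principal minors \citep{CGGR}. For binary entries, the equations with $|S|\le 3$ resemble Naji's equations for circle graphs \citep{GL}. None of these results is used below. We do use a classification of singular curves \citep{Smyth}, a theorem of \citet{Tutte}, and the idea of nonseparating ear decompositions \citep{CM}.

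Section \ref{sec:hub} sets up the model and states the results. Section \ref{sec:null} carries the criterion over to the model with a null component. Section \ref{sec:ex} gives two exact examples, and Section \ref{sec:sum} discusses what remains open. The longer proofs are in the Appendix.

\section{THE ASYMMETRIC HUB MODEL}\label{sec:hub}

\subsection{Model setup}

Let $V=\{1,\dots,n\}$ be the node set and $V_L\subseteq V$ the hub set. We allow $V_L=V$. A group is generated by drawing a hub $i\in V_L$ with probability $\rho_i$, and then including each $j\in V$ independently with probability $A_{ij}$, where $A_{ii}=1$. The parameter space $\mathcal P$ consists of all probability vectors $\rho$ on $V_L$ and all such matrices $A$ with entries in $[0,1]$. As in \citet{ZBW}, $(\rho,A)$ is \textit{identifiable} if no other element of $\mathcal P$ gives the same distribution. We assume throughout that the true parameters satisfy
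\begin{enumerate}[label=(\roman*)]
\item $\rho_i>0$ for $i\in V_L$;
\item $A_{ij}<1$ for $i\in V_L$, $j\in V$, $j\neq i$.
\end{enumerate}
Some condition like (ii) is needed to have a problem about hubs at all. If $A_{ij}=1$ for all $i,j\in V_L$, the followers have an arbitrary Bernoulli mixture as their distribution.

For $i\in V_L$ and $j\ne i$, define
\[
w_i=\rho_i\prod_{k\neq i}(1-A_{ik}),\qquad B_{ij}=\frac{A_{ij}}{1-A_{ij}},\qquad C_{ij}=\frac{B_{ij}}{w_j}\quad(\text{if } j\in V_L).
\]
The probability that the group equals $S$ is
\begin{equation}\label{prob}
\PP(S)=\sum_{i\in S\cap V_L}w_i\prod_{j\in S\sm\{i\}}B_{ij}.
\end{equation}
In particular $V_L=\{i:\PP(\{i\})>0\}$, so under (i) and (ii) the hub set need not be known. Write $F_C(S)$ for the left side of \eqref{main}. Then $\PP(S)=F_C(S)\prod_{i\in S}w_i$ for $S\subseteq V_L$.

\begin{definition}
Let $C$ and $D$ be complex matrices indexed by a finite set $U$, with diagonals left undefined. The pair $(C,D)$ is \textit{confounded} if \eqref{main} holds for all $S\subseteq U$. Put $K=C-D$. The equations with $|S|=2$ say that $K_{ji}=-K_{ij}$. The \textit{discrepancy graph} $H$ has vertex set $U$ and an edge $ij$ whenever $K_{ij}\neq0$.
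\end{definition}

A set $M\subseteq V_L$ is a \textit{module} if $A_{ik}=A_{jk}$ for all $i,j\in M$ and $k\in V\sm M$. When $V_L=V$, the set $V$ itself is a module.

\begin{prop}\label{prop:red}
A parameter $(\tilde\rho,\tilde A)\in\mathcal P$ gives the same distribution as $(\rho,A)$ if and only if the following all hold. It satisfies \textup{(i)} and \textup{(ii)}; $\tilde w=w$; $\tilde A$ and $A$ have the same follower columns; $(C,\tilde C)$ is confounded; and every component of its discrepancy graph is a module.
\end{prop}

\begin{proof}
Suppose the distributions agree. The singletons give $\tilde w_i=w_i>0$, and hence (i) and (ii). The groups $\{i,k\}$ with $k$ a follower give $\tilde B_{ik}=B_{ik}$. The subsets of $V_L$ show that $(C,\tilde C)$ is confounded. If $ij$ is an edge and $k\in V$ lies outside its component, then
\[
0=\PP(\{i,j,k\})-\tilde\PP(\{i,j,k\})=w_iw_jK_{ij}(B_{ik}-B_{jk}).
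\]
So the components are modules. Conversely, collecting the terms of \eqref{prob} by components $M$ gives
\begin{equation}\label{split}
\PP(S)-\tilde\PP(S)=\sum_M \big\{F_C(S\cap M)-F_{\tilde C}(S\cap M)\big\}\prod_{i\in S\cap M}w_i\prod_{k\in S\sm M}B_{Mk}=0,
\end{equation}
where $B_{Mk}$ is the common value of $B_{ik}=\tilde B_{ik}$ for $i\in M$.
\end{proof}

\subsection{Constructions of confounded pairs}

It is convenient to treat rows as points. Let $p_i$ denote row $i$ of $C$ and $q_i$ row $i$ of $D$. For $S\subseteq U$, let $\Omega_S$ be the set of the $2|S|$ labelled points $p_i,q_i$ with $i\in S$. For $j\neq i$, write $r_j(p_i)=C_{ij}$ and $r_j(q_i)=D_{ij}$. For a point $a\notin\Omega_S$, write $a_S=(r_j(a))_{j\in S}\in\CC^S$.

\medskip\noindent\textbf{Genus-one pairs.} Give each $a\in\Omega_U$ a position $z_a\in\CC$ and a block label $b_a\in\mathbb Z$. Define $Z(a,a')$ by one row of the following table.
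\begin{center}
\begin{tabular}{lcc}
\hline
 & $b_a=b_{a'}$ & $b_a\neq b_{a'}$\\ \hline
elliptic & $\zeta(z_a-z_{a'})$ & (one block only)\\
trigonometric & $\kappa\coth\{\kappa(z_a-z_{a'})\}$ & $\kappa\sgn(b_a-b_{a'})$\\
rational & $1/(z_a-z_{a'})$ & $0$\\ \hline
\end{tabular}
\end{center}
Here $\zeta$ is the Weierstrass zeta function of a lattice, $\kappa\in\CC\sm\{0\}$, and the positions are such that $Z(a,a')$ is finite for $a\neq a'$. With arbitrary constants $\alpha_j$, put
\begin{equation}\label{genus}
r_j(a)=\alpha_j+Z(a,p_j)-Z(a,q_j).
\end{equation}

\noindent\textbf{Cauchy pairs.} Partition $U$ into $L$ and $I$ with $|I|\le2$. Give each $a\in\Omega_U$ a position $x_a\in\CC$. For $l\in L$, require that $p_l$ and $q_l$ have the same position $x_l$, shared by no other point. The columns in $L$ are
\begin{equation}\label{cauchy}
r_l(a)=\alpha_l+\frac{\beta_l}{x_a-x_l},\qquad \beta_l\ne0 .
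\end{equation}
The columns in $I$ are arbitrary subject to $K_{ki}=-K_{ik}$ for $i\in I$, $k\ne i$, and, if $I=\{i,j\}$, to
\begin{equation}\label{border}
C_{li}C_{lj}-D_{li}D_{lj}=D_{ij}D_{il}-C_{ij}C_{il}+D_{ji}D_{jl}-C_{ji}C_{jl},\qquad l\in L.
\end{equation}
Once the rows in $I$ are chosen, \eqref{border} is a single linear equation in $(C_{li},C_{lj})$ for each $l$.

\medskip
Three operations produce new pairs from old ones.
\begin{itemize}
\item \textit{Union.} Take pairs on disjoint sets $M_1,\dots,M_m$. For $i\in M_t$ and $k\notin M_t$, put $C_{ik}=D_{ik}=c_{tk}$, with arbitrary constants $c_{tk}$.
\item \textit{Join.} Let $M,I,N$ be disjoint, with $M,N$ nonempty and $|I|\le2$. Take pairs on $M\cup I$ and on $I\cup N$ that agree on $I$. Take $\mu\in\CC^M$ and $\nu\in\CC^N$ such that each $a\in\Omega_I$ has $a_M=\mu$ or $a_N=\nu$. Put $a_N=\nu$ for $a\in\Omega_M$ and $a_M=\mu$ for $a\in\Omega_N$.
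\item \textit{Slide.} Let $k$ have exactly two neighbors $i,j$ in $H$, and let $\tau\in\CC$. Add $\tau K_{ki}$ to both $C_{ki}$ and $D_{ki}$, and subtract $\tau K_{kj}$ from both $C_{kj}$ and $D_{kj}$.
\end{itemize}

\subsection{Identifiability under the hub model}

Recall that a graph is 3-connected if it has at least four vertices and stays connected after the removal of any two or fewer.

\begin{thm}\label{thm:class}
A pair is confounded if and only if it is obtained from genus-one pairs and Cauchy pairs by finitely many unions, joins and slides. A confounded pair whose discrepancy graph is 3-connected is itself a genus-one pair.
\end{thm}

\begin{thm}\label{thm:iden}
Under \textup{(i)} and \textup{(ii)}, $(\rho,A)$ fails to be identifiable if and only if there are a module $M$ and a real nonnegative matrix $D\neq C_M$ such that $(C_M,D)$ is obtained from genus-one pairs and Cauchy pairs by unions, joins and slides. Here $C_M=(C_{ij})_{i,j\in M}$.
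\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:iden}]
If another parameter gives the same distribution, then $\tilde C\ne C$ by Proposition \ref{prop:red}. Take for $M$ a component of $H$ that contains an edge, put $D=\tilde C_M$, and apply Theorem \ref{thm:class}.

Conversely, given $M$ and $D$, put $\tilde B_{ij}=w_jD_{ij}$ for $i,j\in M$, and $\tilde B_{ij}=B_{ij}$ otherwise. Define $\tilde A_{ij}=\tilde B_{ij}/(1+\tilde B_{ij})$ and $\tilde\rho_i=w_i\prod_{j\ne i}(1+\tilde B_{ij})$. The computation \eqref{split}, with the single term $M$, shows that \eqref{prob} is unchanged. Summing over $S$ gives $\sum_i\tilde\rho_i=1$. Thus $(\tilde\rho,\tilde A)\in\mathcal P$ and $\tilde A\neq A$.
\end{proof}

The follower condition of \citet{ZBW} excludes all modules with two or more nodes, so their Theorem 1 is a special case. Proposition \ref{prop:red} and Theorem \ref{thm:class} say more than Theorem \ref{thm:iden}: they describe every parameter that gives the same distribution as $(\rho,A)$.

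For networks with at least five nodes, the three operations are needed only when there are ties.

\begin{cor}\label{cor:noties}
Let $V_L=V$. In \textup{(a)} and \textup{(b)}, suppose that $n\ge5$ and that the off-diagonal entries within each column of $A$ are distinct.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $(\rho,A)$ fails to be identifiable if and only if $(C,D)$ is a genus-one pair or a Cauchy pair for some nonnegative $D\ne C$.
\item $(\rho,A)$ is identifiable if, for each of three disjoint pairs $\{j,k\}$, the matrix with rows $(A_{ij}^sA_{ik}^t)_{0\le s,t\le2}$, $i\notin\{j,k\}$, has rank $9$.
\item Almost every parameter is identifiable if $n\ge5$, and almost none is if $2\le n\le4$.
\end{enumerate}
\end{cor}

\subsection{Small groups and consistency}

\begin{thm}\label{thm:five}
Let $(\rho,A)$ satisfy \textup{(i)} and \textup{(ii)}. If $(\tilde\rho,\tilde A)\in\mathcal P$ gives the same probability to every group with at most five members, then it gives the same probability to every group. This is false with four in place of five.
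\end{thm}

Given $T$ independent groups with empirical frequencies $\hat\PP(S)$, let $\hat V_L$ be the set of nodes observed as singletons. Let $(\hat\rho,\hat A)$ minimize $\sum_{|S|\le5}\{\hat\PP(S)-\tilde\PP(S)\}^2$ over the parameter space with hub set $\hat V_L$.

\begin{cor}
Fix $n$ and let $T\to\infty$. Almost surely, $\hat V_L=V_L$ eventually, and every limit point of $(\hat\rho,\hat A)$ gives the true distribution. Hence $(\hat\rho,\hat A)\to(\rho,A)$ unless the obstruction in Theorem \ref{thm:iden} is present.
\end{cor}

\begin{proof}
By the strong law, $\hat\PP\to\PP$, which gives the first claim. The minimum is at most the value at the true parameter, so it tends to zero. By continuity, a limit point matches $\PP$ on groups with at most five members. Now apply Theorem \ref{thm:five} and the compactness of $\mathcal P$.
\end{proof}

\section{THE HUB MODEL WITH THE NULL COMPONENT}\label{sec:null}

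In this variant a group is hubless with probability $\rho_0$, and each node $j$ then appears independently with probability $\pi_j$. Assume (i), (ii), $\rho_0>0$, and $\pi_j<1$ for all $j$. Assume also that for each hub $i$ there are two followers $k$ with $A_{ik}\neq\pi_k$.

The proof of Theorem 6 in \citet{ZBW} shows that these assumptions identify $\rho_0$ and $\pi$. Their further assumption, that followers distinguish any two hubs, enters only afterwards. Subtracting the null component leaves a hub model with parameters $(\rho_i/(1-\rho_0))_{i\in V_L}$ and $A$. Therefore Theorem \ref{thm:iden}, applied to these parameters, is necessary and sufficient in this setting too.

\section{NUMERICAL EXAMPLES}\label{sec:ex}

Any nonnegative matrix $C$ defines a hub model with $V_L=V$. Take all $w_i$ equal to the positive root $w$ of $\sum_S w^{|S|}F_C(S)=1$, and recover $(\rho,A)$ as in the proof of Theorem \ref{thm:iden}.

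\begin{example}[Reversing every relationship]
Use the rational kernel with one block, $z_{p_i}=i$, $z_{q_i}=i+\frac12$ and $\alpha_j=2$. Then
\[
C_{ij}=2-\frac{1}{(i-j)(2i-2j-1)},\qquad D_{ij}=C_{ji}.
\]
For every $n$, this gives a network $A$ with positive entries, no ties within a column, and $A_{ij}\neq A_{ji}$ for all $i\ne j$. Its transpose, with suitable hub probabilities, generates exactly the same data. Elliptic examples arise in the same way from a rectangular lattice, real positions, and a large common value of $\alpha_j$.
\end{example}

\begin{example}[Four members do not suffice]\label{ex:four}
On $\{1,\dots,5\}$, for distinct $i,j\le4$, put
\[
C_{ij}=0,\qquad D_{ij}=\frac{3}{j-i},\qquad C_{5i}=D_{i5}=\frac1{5-i},\qquad C_{i5}=D_{5i}=\frac{2}{i-5}.
\]
We use Lagrange's identity $\sum_{i\in S}\prod_{j\in S\sm\{i\}}(i-j)^{-1}=0$ for $|S|\ge2$. It shows that \eqref{main} holds when $5\notin S$. Suppose $S$ consists of node $5$ and $m$ other nodes, and let $c=\prod_{i\in S\sm\{5\}}(5-i)^{-1}$. For $m=1,2,3,4$,
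\[
F_C(S)/c=-1,\ 1,\ 1,\ 1,\qquad F_D(S)/c=(-2)^m+(-3)^{m-1}=-1,\ 1,\ 1,\ -11 .
\]
So \eqref{main} fails only for the full set. This remains true after adding $3$ to every entry, which makes both matrices nonnegative (see the remark on shifts in the Appendix). On ten nodes, now take the block-diagonal matrices $\mathrm{diag}(C,D)$ and $\mathrm{diag}(D,C)$. By symmetry they have the same $w$. The two hub models agree on all groups with at most four members and differ on $\{1,\dots,5\}$.
\end{example}

\section{SUMMARY AND DISCUSSION}\label{sec:sum}

We have determined when two networks satisfying (i) and (ii) generate the same grouped data under the hub model. Any ambiguity is confined to modules, and within a module it comes from curves of genus one and from Cauchy matrices. Whatever the distribution reveals about the network is already revealed by groups with at most five members.

Three questions remain. The criterion is structural, and we have not given a polynomial-time algorithm for testing it when there are ties. Small groups are rare in large dense networks, so Theorem \ref{thm:five} does not by itself give good rates when $n$ grows. Finally, Section \ref{sec:null} still uses followers to identify the null component, and the classification without them is open.

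\section*{Appendix}

\subsection*{A.1\quad Notation and the five-member theorem}

For $S\subseteq U$, let $\ML_S$ be the space of polynomials in the variables $r_j$, $j\in S$, that have degree at most one in each variable. Write $r^S=\prod_{j\in S}r_j$. For $a\in\{p_i,q_i\}$, let $\partial f(a)$ be the value at $a$ of $\partial f/\partial r_i$. This is defined because the derivative does not involve $r_i$. With $\epsilon_{p_i}=1$ and $\epsilon_{q_i}=-1$, put
\[
\Delta(f)=\sum_{a\in\Omega_U}\epsilon_a\,\partial f(a).
\]
Then $\Delta(r^S)=F_C(S)-F_D(S)$, so the pair is confounded exactly when $\Delta=0$.

A \textit{shift} adds a constant $c$ to column $j$ of both matrices. It amounts to substituting $r_j+c$ for $r_j$. Hence it preserves the vanishing of $\Delta$ up to any given degree. It also preserves $H$ and the forms \eqref{genus} and \eqref{cauchy}.

Call $Q\in\ML_S$ \textit{pole-free} if $\partial Q(a)=0$ for all $a\in\Omega_S$. Put
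\[
u_{ij}=(r_i-C_{ji})(r_j-C_{ij}).
\]
Adjacency and connectedness always refer to $H$.

\begin{lemma}\label{lem:basic}
Suppose $\Delta$ vanishes on polynomials of degree at most $d$, where $d\ge3$. Let $O\subseteq U$ be connected.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $k\notin O$ has no neighbor in $O$, then $r_k$ is constant on $\Omega_O$.
\item If $Q\in\ML_{U\sm O}$ is pole-free of degree at most $d-2$, then $Q$ is constant on $\Omega_O$.
\item The vectors $(\partial f(a))_{a\in\Omega_O}$, for $f\in\ML_O$ of degree at most two, fill the hyperplane $\{c:\sum_a\epsilon_ac_a=0\}$.
\item The following are pole-free: $u_{kl}$, for nonadjacent $k,l$; the \textup{cycle polynomial} $\sum u_{ij}/K_{ij}$, summed over the edges $(i,j)$ of an oriented cycle; and, for a triangle $S$, some polynomial in $\ML_S$ with leading term $r^S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $C_{ik}=D_{ik}$ for $i\in O$. For an edge $ij$ in $O$, $0=\Delta(r_ir_jr_k)=K_{ij}(C_{ik}-C_{jk})$.

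(b) For $i\in O$, $0=\Delta(Qr_i)=Q(p_i)-Q(q_i)$. For an edge $ij$ in $O$, it follows that $0=\Delta(Qr_ir_j)=K_{ij}\{Q(p_i)-Q(p_j)\}$.

(c) In terms of unit vectors, $\partial r_i=e_{p_i}+e_{q_i}$ and $\partial u_{ij}=K_{ij}(e_{q_j}-e_{q_i})$. These span the hyperplane because $O$ is connected.

(d) The first two claims follow from the formula for $\partial u_{ij}$. For the third, $\Delta(r^S)=0$, so (c) gives an $f\in\ML_S$ of degree at most two with $\partial f=\partial r^S$. Take $r^S-f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:five}]
The first half of the proof of Proposition \ref{prop:red} uses groups with more than three members only to obtain \eqref{main}. So it suffices to show that $\Delta=0$ whenever $\Delta$ vanishes in degree at most five. By induction on $|U|$, we may assume that $|U|\ge6$ and that $\Delta$ vanishes on every monomial other than $r^U$.

Let $S$ be a nonadjacent pair if there is one, and a triangle otherwise. Lemma \ref{lem:basic}(d) gives a pole-free $Q\in\ML_S$ with leading term $r^S$. Then $\Delta(r^U)=\Delta(Q\,r^{U\sm S})$. The points of $\Omega_S$ contribute nothing to the right side. Let $O$ be a component of $H-S$. By Lemma \ref{lem:basic}(a) and (b) with $d=5$, the polynomial $Q\,r^{U\sm(S\cup O)}$ is constant on $\Omega_O$. The points of $\Omega_O$ therefore contribute a multiple of $\Delta(r^O)=0$. Thus $\Delta(r^U)=0$.

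Example \ref{ex:four} proves the last assertion of the theorem.
\end{proof}

\subsection*{A.2\quad Curves of genus one and sufficiency}

A \textit{genus-one curve} $(X,\omega)$ is a connected reduced projective complex curve $X$, together with a global section $\omega$ that generates its dualizing sheaf. By \citet[Section 3.1 and Proposition A.3]{Smyth}, these curves are exactly the following. In each case we choose coordinates with $\omega=dz$.
\begin{itemize}
\item A smooth curve $\CC/\Lambda$.
\item A ring of $m\ge1$ projective lines, each with coordinate $e^{2\kappa z}$. The point $\infty$ of each line is joined to the point $0$ of the next by a node.
\item A union of $m\ge1$ projective lines, each with coordinate $z$, that meet at $z=\infty$ in an \textit{elliptic $m$-fold point}. A function is regular there when its expansions on the branches are $c+c_b/z+O(z^{-2})$, with a common $c$ and $\sum_bc_b=0$.
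\end{itemize}
A point with $m\ge4$ smooth branches is an elliptic $m$-fold point if their tangent vectors satisfy exactly one linear relation and this relation involves all of them \citep[Lemma 2.2]{Smyth}.

By the residue of a function $f$ we mean that of $f\omega$. The following facts can be read from the list above.
\begin{enumerate}[label=(G\arabic*)]
\item A function regular on all of $X$ is constant. If a rational function is regular at the singular points, its residues at the smooth points sum to zero.
\item The three kinds of curve correspond to the three kernels $Z$, with one line for each block. For distinct smooth points $p,q$, the function $Z(\cdot,p)-Z(\cdot,q)$ is regular except for simple poles at $p$ and $q$, with residues $1$ and $-1$.
\item At a singular point $y$ one can insert a further line, raising $m$ by one and keeping $\omega$ on the old lines. A function regular at $y$ remains regular when it is extended to the new line as a constant.
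\end{enumerate}

\begin{proof}[Proof of sufficiency in Theorem \ref{thm:class}]
For a genus-one pair, let $\phi_j=\alpha_j+Z(\cdot,p_j)-Z(\cdot,q_j)$. For $f\in\ML_U$, the function $f(\phi)$ has at most simple poles, and
\begin{equation}\label{res}
\text{the residue of $f(\phi)$ at $a$ is }\epsilon_a\,\partial f(a).
\end{equation}
So $\Delta(f)=0$ by (G1).

For a Cauchy pair, let $h\in\ML_I$ and $g\in\ML_L$. Put $R_l(x)=\alpha_l+\beta_l/(x-x_l)$. Partial fractions give $g(R(x))=c+\sum_lc_lR_l(x)$, where $c_l=\partial g(p_l)=\partial g(q_l)$. Hence $\Delta(hg)=c\Delta(h)+\sum_lc_l\Delta(hr_l)$. This vanishes by the conditions imposed on the columns in $I$.

A union of confounded pairs is confounded by the computation \eqref{split}. For a join, shift so that $\mu=0$ and $\nu=0$. If $S$ meets both $M$ and $N$, every product in \eqref{main} then vanishes. The other sets $S$ lie within one of the two given pairs. Finally, the four entries changed by a slide enter $\Delta$ only through $K_{ki}$, $K_{kj}$ and $C_{ki}C_{kj}-D_{ki}D_{kj}$. The slide preserves these three numbers.
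\end{proof}

\subsection*{A.3\quad The 3-connected case}

In this section $(C,D)$ is confounded and $H$ is 3-connected. By Lemma \ref{lem:basic}(b) and (d), for nonadjacent $k,l$ there is a constant $\gamma_{kl}$ with
\begin{equation}\label{gamma}
u_{kl}(a)=\gamma_{kl}\qquad\text{for all }a\notin\Omega_{\{k,l\}}.
\end{equation}

A \textit{realization} of $S\subseteq U$ consists of a genus-one curve $X$, distinct smooth marked points labelled by $\Omega_S$, and functions $\phi_j$, $j\in S$, with the following properties. Each $\phi_j$ is regular except for simple poles at $p_j$ and $q_j$, with residues $1$ and $-1$. At every other marked point, $\phi_j(a)=r_j(a)$. On the complement $X^\circ$ of the marked points, the map $\phi:X^\circ\to\CC^S$ is injective and has nonzero derivative at smooth points.

The map $\phi$ is proper, so we identify $X^\circ$ with a closed subset of $\CC^S$. By \eqref{res} and (G1), a polynomial in $\ML_S$ is pole-free exactly when it is constant on $X^\circ$. A realization is \textit{good} if
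\begin{enumerate}[label=(R\arabic*)]
\item $X^\circ$ is the common zero set of a family of polynomials in $\ML_S$;
\item $a_S\in X^\circ$ for every $a\notin\Omega_S$.
\end{enumerate}
By (G1) and (G2), a realization of $U$ exhibits $(C,D)$ as a genus-one pair. We construct one by starting from a cycle and adding paths.

\begin{lemma}\label{lem:start}
An induced cycle $S$ with $H-S$ connected has a good realization.
\end{lemma}

\begin{proof}
Label the cycle $1,\dots,s$. By Lemma \ref{lem:basic}(b), we may subtract a constant from its cycle polynomial to get a pole-free $Q$ that vanishes on $\Omega_{U\sm S}$. Consider the equations
\[
Q=0,\qquad u_{kl}=\gamma_{kl}\quad(k,l\in S\text{ nonadjacent}).
\]
If $s=3$, add the equation $Q'=0$, where $Q'$ is the cubic from Lemma \ref{lem:basic}(d), normalized in the same way. Let $X^\circ\subset\CC^S$ be the solution set. Then (R1) holds, and so does (R2) by \eqref{gamma}.

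We claim that $X^\circ$ is the finite part of a reduced curve $X\subset(\mathbf P^1)^S$ with trivial dualizing sheaf. We also claim that $X$ meets $\{r_i=\infty\}$ transversally in exactly two smooth points, whose other coordinates are those of $p_i$ and $q_i$.

\textit{Suppose $s\le4$.} Homogenize the equations, and let $X$ be the resulting scheme. The multidegrees are $(1,1,1)$ twice if $s=3$. They are $(1,1,1,1)$, $(1,0,1,0)$ and $(0,1,0,1)$ if $s=4$.

Restrict to $r_1=\infty$. If $s=4$, one equation becomes $r_3=C_{13}$. In both cases two equations of bidegree $(1,1)$ in $(r_2,r_s)$ remain. The first is $r_2/K_{12}+r_s/K_{s1}=\text{const}$, which is irreducible. The second has a term $r_2r_s$, so it is not a multiple of the first. Their intersection therefore has length two. It contains the distinct points $p_1$ and $q_1$, by pole-freeness and \eqref{gamma}, so it consists of these two reduced points. The same holds for each $i$.

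Since $X$ is defined by $s-1$ equations, it is a smooth curve, transversal to $\{r_i=\infty\}$, at these points. Every irreducible component of $X$ has positive dimension, so it meets some $\{r_i=\infty\}$. Thus $X$ is a generically reduced complete intersection curve, and hence is reduced. The multidegrees sum to $(2,\dots,2)$, so the dualizing sheaf is trivial by adjunction.

\textit{Suppose $s\ge5$.} The non-neighbors of $k$ in $S$ form a path with at least two vertices. By Lemma \ref{lem:basic}(a), we may shift so that $r_k=0$ on their points. For nonadjacent $k,l\in S$ we then have $u_{kl}=r_kr_l$ and $\gamma_{kl}=0$. So $X^\circ$ lies in the union of the coordinate planes $(r_i,r_{i+1})$. Write
\[
Q=\sum_i\beta_ir_i+\sum_i r_ir_{i+1}/K_{i,i+1}-c .
\]
The distinct points $p_i,q_i$ both satisfy
\begin{equation}\label{ends}
r_{i-1}r_{i+1}=0,\qquad \beta_i+r_{i-1}/K_{i-1,i}+r_{i+1}/K_{i,i+1}=0 .
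\end{equation}
Hence $\beta_i\ne0$, and $p_i,q_i$ are the two solutions of \eqref{ends}. In each plane, $Q=0$ is a smooth conic or a pair of lines crossing off the axes. Let $X$ be the union of the closures of these conics. It meets $\{r_i=\infty\}$ transversally at the solutions of \eqref{ends}.

If $c\ne0$, consecutive conics meet in a node at the point $r_i=c/\beta_i$ of their common axis, and $X$ is a ring. If $c=0$, the conics are smooth and meet only at the origin. Their tangent vectors there are $e_i/\beta_i-e_{i+1}/\beta_{i+1}$. The only relation among these is that their sum is zero, so the origin is an elliptic $s$-fold point. This proves the claims.

It remains to check connectedness and residues. Let $\phi_i$ be the coordinate functions. Let $X_0$ be a connected component of $X$, with generator $\omega$. For $a\in\{p_i,q_i\}$, let $c_a$ be the residue of $\phi_i$ at $a$ if $a\in X_0$, and zero otherwise. The vector $(c_a)$ is nonzero, and (G1) gives $\sum_ac_a\partial f(a)=0$ for all $f\in\ML_S$. By Lemma \ref{lem:basic}(c), $(c_a)$ is a multiple of $(\epsilon_a)$. So $X_0$ contains every marked point, $X=X_0$, and rescaling $\omega$ gives the required residues.
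\end{proof}

\begin{lemma}\label{lem:ext}
Let $X$ realize a connected set $S$, and let $k\notin S$ have a neighbor in $S$. Suppose that $\bar p=(p_k)_S$ and $\bar q=(q_k)_S$ lie on $X^\circ$. Then $S\cup\{k\}$ has a realization $X'$. The set $X'^\circ$ consists of the graph of $\phi_k$ over $X^\circ\sm\{\bar p,\bar q\}$, together with the line $\{y\}\times\CC$ for each $y\in\{\bar p,\bar q\}$ that is singular on $X$.
\end{lemma}

\begin{proof}
Note that $\bar p\ne\bar q$. If $\bar p$ is smooth, mark it as $p_k$. If it is singular, insert a line by (G3) and mark a smooth point of that line. Treat $\bar q$ in the same way, and take $\phi_k$ from (G2). This function has degree one on each inserted line. The description of $X'^\circ$, injectivity, and the condition on derivatives follow.

The values of the functions $\phi_j$ at the marked points form a confounded pair on $S\cup\{k\}$. It agrees with $(C,D)$ outside column $k$. Subtracting the two identities $\Delta(fr_k)=0$ gives
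\[
\sum_{a\in\Omega_S}\epsilon_a\,\partial f(a)\,\{r_k(a)-\phi_k(a)\}=0,\qquad f\in\ML_S.
\]
By Lemma \ref{lem:basic}(c), $r_k-\phi_k$ is constant on $\Omega_S$. Add this constant to $\phi_k$.
\end{proof}

An \textit{ear} of $S$ is a minimal connected subset of $U\sm S$ that has at least two neighbors in $S$. By minimality, an ear is a single vertex or an induced path $k_1,\dots,k_s$ with $s\ge2$. In the second case its only edges to $S$ are $k_0k_1$ and $k_sk_{s+1}$, for two distinct vertices $k_0,k_{s+1}\in S$. The next lemma is a form of the decomposition of \citet{CM}.

\begin{lemma}\label{lem:ear}
If $|S|\ge3$ and $O=U\sm S$ is connected with $|O|\ge2$, then $S$ has an ear $P$ such that $O\sm P$ is nonempty and connected.
\end{lemma}

\begin{proof}
By 3-connectivity, every nonempty subset of $O$ has at least three neighbors outside itself. So for $v\in O$, a component of $O\sm\{v\}$ contains an ear. Choose an ear $P$ and a component $O_1$ of $O\sm P$ with $|O_1|$ as large as possible. Let $Y\neq\emptyset$ be the set of neighbors of $O_1$ in $P$.

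Suppose $O\sm P$ has another component. It lies in a component $O_2$ of $O\sm(O_1\cup Y)$, which has at least three neighbors in $S\cup Y$. Define a set $O_3$ as follows.
\begin{itemize}
\item If two of these neighbors lie in $S$, let $O_3=O_2$.
\item If they include $y\in S$ and $k_a,k_b\in Y$ with $a<b$, let $O_3=O_2\cup\{k_1,\dots,k_a\}$ when $y\ne k_0$. When $y=k_0$, let $O_3=O_2\cup\{k_b,\dots,k_s\}$.
\item If they include $k_a,k_b,k_c\in Y$ with $a<b<c$, let $O_3=O_2\cup\{k_1,\dots,k_a\}\cup\{k_c,\dots,k_s\}$.
\end{itemize}
In each case $O_3$ is connected, has two neighbors in $S$, and avoids $O_1$ and some $v\in Y$. An ear inside $O_3$ leaves $O_1\cup\{v\}$ in one component. This contradicts maximality.
\end{proof}

\begin{lemma}\label{lem:step}
Let $S$ induce a 2-connected graph with $|S|\ge3$, and let it have a good realization $X$. Let $P$ be an ear such that $O=U\sm(S\cup P)$ is nonempty and connected. Then $S\cup P$ has a good realization.
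\end{lemma}

\begin{proof}[Proof when $P=\{k\}$]
Take $X'$, $\bar p$ and $\bar q$ from Lemma \ref{lem:ext}. Let
\[
W=\{f\in\ML_S:f(\bar p)=f(\bar q)=0\}.
\]
For $f\in W$, the function $f(\phi)\phi_k$ has at most simple poles, all in $\Omega_S$. By (G1) and Lemma \ref{lem:basic}(c), it equals $g_f(\phi)$ for some $g_f\in\ML_S$. Thus $Q_f=fr_k-g_f$ vanishes on $X'^\circ$.

\textit{Proof of} (R1). Let $y\in X^\circ$, and suppose that $Q_f(y,\tau)=0$ for all $f\in W$. We must show that $(y,\tau)\in X'^\circ$. We use the elements $f_{ij}=(r_i-C_{ki})(r_j-D_{kj})$ of $W$, where $i\ne j$.

If $y\notin\{\bar p,\bar q\}$, then some $f_{ij}(y)\ne0$, because $\bar p$ and $\bar q$ differ in at least two coordinates. So $\tau=\phi_k(y)$. If $y\in\{\bar p,\bar q\}$ is singular, the whole line over $y$ lies in $X'^\circ$. Finally, suppose $y=\bar p$ is smooth; the case of $\bar q$ is symmetric. Choose $i$ such that $\phi_i$ has nonzero derivative at $y$, and choose a neighbor $j\ne i$ of $k$ in $S$. Then $f=f_{ij}$ has a simple zero at $y$, so $g_f(y)\ne0$. This contradicts $Q_f(y,\tau)=0$.

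\textit{Proof of} (R2). Each $Q_f$ is pole-free, so it has a constant value $\lambda(f)$ on $\Omega_O$. By the proof of (R1), it suffices to show that $\lambda=0$. Since $a_S\in X^\circ$ for $a\in\Omega_O$, the value $g_f(a)$ depends only on the restriction of $g_f$ to $X^\circ$. Hence $\lambda$ is linear. If $f\in W$ does not involve $r_i$, then $g_{r_if}=r_ig_f$ on $X^\circ$, and so
\[
\lambda(r_if)=r_i(a)\lambda(f)\qquad\text{for all }a\in\Omega_O .
\]
If $i\in S$ has a neighbor in $O$, then $r_i$ is not constant on $\Omega_O$. For such $i$,
\begin{equation}\label{kill}
\lambda(f)=\lambda(r_if)=0\qquad\text{for all }f\in W\cap\ML_{S\sm\{i\}}.
\end{equation}

By 3-connectivity, $O$ has at least two neighbors in $S$, and $O\cup\{k\}$ has at least three. So there are distinct $i,j,m\in S$ such that $i$ and $j$ have neighbors in $O$ and $m$ is adjacent to $k$. Since $r_m$ separates $\bar p$ from $\bar q$, the space $\ML_{S\sm\{i\}}$ is spanned by $1$, $r_m$ and $W\cap\ML_{S\sm\{i\}}$. Every $f\in W$ can therefore be written as
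\[
f=f_0+r_if_1+f_2,\qquad f_0,f_1\in W\cap\ML_{S\sm\{i\}},\quad f_2\in\ML_{\{i,m\}}.
\]
Here $f_2$ also lies in $W$, and it does not involve $r_j$. Applying \eqref{kill} for $i$ and for $j$ gives $\lambda(f)=0$.
\end{proof}

\begin{proof}[Proof when $P=\{k_1,\dots,k_s\}$ with $s\ge2$]
For $k\in P$, the non-neighbors of $k$ in $S\cup P$ form a connected set, which includes at least two vertices of $S$. For $m\in S$, the non-neighbors of $m$ in $P$ form a nonempty connected set. By Lemma \ref{lem:basic}(a), we may shift each of these columns to vanish on the points of the corresponding set. Then
\begin{equation}\label{mono}
u_{km}=r_kr_m,\quad \gamma_{km}=0\qquad\text{for nonadjacent }k\in P,\ m\in S\cup P .
\end{equation}

Let $\ell_t$ be the coordinate axis of $k_t$, for $0\le t\le s+1$. Let $\Pi_t$ be the plane spanned by $\ell_t$ and $\ell_{t+1}$. Consider the two points of a vertex $k_t\in P$, using only their coordinates in $S\cup P$. These coordinates vanish except at $k_{t-1}$ and $k_{t+1}$. The two points differ in both of these coordinates, and the product of the two coordinates is zero by \eqref{gamma} and \eqref{mono}. So one point lies on $\ell_{t-1}\sm\{0\}$ and the other on $\ell_{t+1}\sm\{0\}$.

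\textit{Construction of the curve.} By (R2) applied to $k_1$ and $k_s$, the set $X^\circ$ contains two points of each of $\ell_0$ and $\ell_{s+1}$. A multilinear polynomial is affine on an axis, so by (R1) it contains both axes.

Put $X_0=X$. Suppose that $X_{t-1}$ realizes $S\cup\{k_1,\dots,k_{t-1}\}$ and contains $\ell_{t-1}$ and $\ell_{s+1}$. It then contains the projections of both points of $k_t$, and Lemma \ref{lem:ext} gives $X_t$. Suppose $t<s$. One of the two projections is the origin, which is singular because two components pass through it. So $X_t$ contains $\ell_t$. On the component over $\ell_{s+1}$, the function $\phi_{k_t}$ has no pole, and it vanishes at the marked point belonging to $k_{s+1}$. It is therefore zero there, and $X_t$ contains $\ell_{s+1}$. The induction continues, and $X'=X_s$ realizes $S\cup P$.

\textit{Proof of} (R1). Each monomial in \eqref{mono} is pole-free and vanishes at a marked point, so it vanishes on $X'^\circ$. A common zero $y$ of these monomials either has $y_P=0$ or lies in some $\Pi_t$. Only points over $\ell_0\cup\ell_{s+1}$ were marked in the construction, so every other point of $X^\circ$ lifts to $X'^\circ$, and its lift has zero $P$-coordinates. Consequently,
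\begin{equation}\label{off}
\text{a common zero $y$ of the monomials with } y_S\in X^\circ\sm(\ell_0\cup\ell_{s+1})\text{ lies in }X'^\circ .
\end{equation}

Close the ear to a cycle by a path in $S$. Let $Q$ be its cycle polynomial, normalized to vanish on $X'^\circ$. The restriction of $Q$ to $\Pi_t$ has a nonzero term $r_{k_t}r_{k_{t+1}}$. Its zero set $E_t$ is thus an irreducible conic or a pair of lines, one parallel to each axis.

The set $X'^\circ\cap\Pi_t$ contains a branch along which $r_{k_t}\to\infty$. For $t=0$, take the component over $\ell_0$. For $t\ge1$, take the branch at the marked point of $k_t$ whose $k_{t+1}$-coordinate is nonzero. In both cases the monomials force the branch to lie in $\Pi_t$. By symmetry there is also a branch along which $r_{k_{t+1}}\to\infty$. Hence $E_t\subseteq X'^\circ$. Together with \eqref{off}, this shows that $X'^\circ$ is cut out by the equations of $X^\circ$, the monomials, and $Q$.

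\textit{Proof of} (R2). The set $O\cup P$ has at least three neighbors in $S$. So some $l\in O$ is adjacent to some $i\in S\sm\{k_0,k_{s+1}\}$. One of $p_l,q_l$ has $r_i\ne0$. By \eqref{gamma}, \eqref{mono} and \eqref{off}, its projection lies in $X'^\circ$. The multilinear equations of $X'^\circ$ are pole-free, hence constant on $\Omega_O$. They vanish at this one point, so they vanish on all of $\Omega_O$.
\end{proof}

\begin{proof}[Proof of the second assertion of Theorem \ref{thm:class}]
Every 3-connected graph has an induced cycle whose removal leaves a nonempty connected graph \citep{Tutte}. Start from such a cycle by Lemma \ref{lem:start}. Adding an ear preserves 2-connectivity, so Lemmas \ref{lem:ear} and \ref{lem:step} apply repeatedly until one vertex remains. By (R2) and Lemma \ref{lem:ext}, $U$ then has a realization.
\end{proof}

\subsection*{A.4\quad Lower connectivity}

\begin{proof}[Proof of necessity in Theorem \ref{thm:class}]
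We use induction on $|U|$. Restrictions of a confounded pair are confounded, and slides are invertible. So it suffices to show that, after slides, the pair is a genus-one pair, a Cauchy pair, or a union or join of proper restrictions.

A single column can always be written in the form \eqref{cauchy}. Hence every confounded pair with $|U|\le3$ is a Cauchy pair with $|L|\le1$. If $H$ is disconnected, the pair is a union by Lemma \ref{lem:basic}(a). The 3-connected case is done. We may therefore assume that $H$ is connected and has a minimum vertex cut $I$ with $|I|\in\{1,2\}$.

Let $M_1,\dots,M_m$ be the components of $H-I$. By minimality, each vertex of $I$ has a neighbor in each of them. By Lemma \ref{lem:basic}(a), for $s\ne t$ all points of $\Omega_{M_s}$ have the same $M_t$-coordinates, which we call $\nu_{st}$. For a vector $y$, let $[y]$ list the values at $y$ of all multilinear monomials. For $a\notin\Omega_{M_s\cup M_t}$, put
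\[
\Gamma_{st}(a)=\big([a_{M_s}]-[\nu_{ts}]\big)\otimes\big([a_{M_t}]-[\nu_{st}]\big).
\]
The entries of $\Gamma_{st}$ are pole-free polynomials, because at each point of $\Omega_{M_s\cup M_t}$ the factor that is not differentiated vanishes. So $\Gamma_{st}$ is constant on the points of each component of $H-M_s-M_t$.

Suppose that $\Gamma_{st}(p_i)=\Gamma_{st}(q_i)\ne0$ for some $i\in I$. Shift so that $\nu_{ts}=0$, and let $y\neq y'$ be the $M_s$-coordinates of $p_i$ and $q_i$. Then $[y']-[0]=\theta([y]-[0])$ with $\theta\ne0,1$. The linear monomials give $y'=\theta y$. The quadratic ones then give $y_ky_l=0$ for $k\ne l$. We have shown:
\begin{itemize}
\item[($*$)] The vertex $i$ has exactly one neighbor in $M_s$. This is the only coordinate of $M_s$ in which $p_i$ differs from $\nu_{ts}$, so it is determined by $\Gamma_{st}(p_i)$. The same holds for $M_t$.
\end{itemize}

\textit{Case 1: $m=2$ and $I$ consists of two nonadjacent vertices.} If $\Gamma_{12}(p_i)\ne0$ for some $i\in I$, then $i$ has degree two by ($*$). A slide at $i$ makes $(p_i)_{M_1}=\nu_{21}$, and changes neither $H$ nor any other vertex's points. The new pair is confounded, so $\Gamma_{12}$ now vanishes at both $p_i$ and $q_i$. After at most two slides, $\Gamma_{12}=0$ on $\Omega_I$, and the pair is a join.

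In all remaining cases $H-M_s-M_t$ is connected, so each $\Gamma_{st}$ is a constant.

\textit{Case 2: some $\Gamma_{st}$ is zero, say $\Gamma_{12}$.} Let $\Omega''$ be the set of points $a\notin\Omega_{M_1}$ with $a_{M_1}=\nu_{21}$. Let $\Omega'$ be its complement in $\Omega_U$. Each $\Omega_{M_t}$ lies within one of these two sets. Let $M\supseteq M_1$ be the union of the components whose points lie in $\Omega'$, and $N\supseteq M_2$ the union of the others.

If $M_t\subseteq N$, then $\nu_{t1}=\nu_{21}$ and $\Gamma_{1t}=0$; for $t\ne2$, evaluate at a point of $M_2$. On $\Omega'\sm\Omega_{M_1}$ the first factor of $\Gamma_{1t}$ is nonzero. So $a_{M_t}=\nu_{1t}$ on all of $\Omega'$. If $M_t\subseteq M$ and $t\ne1$, then on $\Omega''$ the first factor of $\Gamma_{1t}$ is the fixed nonzero vector $[\nu_{21}]-[\nu_{t1}]$. So $a_{M_t}$ is constant on $\Omega''$. Thus $a_N$ is constant on $\Omega'$ and $a_M$ is constant on $\Omega''$. The pair is a join along $I$.

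\textit{Case 3: all $\Gamma_{st}$ are nonzero and some $|M_t|\ge2$.} By ($*$), only one vertex $k\in M_t$ has neighbors in $I$. It is a cut vertex, so $I=\{i\}$ by minimality. Put $M=M_t\sm\{k\}$ and $N=U\sm(M_t\cup\{i\})$. By Lemma \ref{lem:basic}(a), $a_N$ is constant on $\Omega_{M\cup\{k\}}$ and $a_M$ is constant on $\Omega_{N\cup\{i\}}$. The pair is a join along $\{i,k\}$.

\textit{Case 4: all $\Gamma_{st}$ are nonzero and all components are single vertices.} Put $L=U\sm I$. For distinct $k,l\in L$, the polynomial $u_{kl}$ has a constant value $\gamma_{kl}\ne0$ outside $\Omega_{\{k,l\}}$. Fix $k\in L$ and a number $c$ that does not occur in column $k$ of either matrix. Put $x_{p_k}=x_{q_k}=0$, and $x_a=1/(r_k(a)-c)$ for the other points. Column $k$ then has the form \eqref{cauchy}. For $l\in L\sm\{k\}$ and $a\notin\Omega_{\{k,l\}}$, the equation $u_{kl}(a)=\gamma_{kl}$ gives $x_a\ne x_l$ and
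\[
r_l(a)=C_{kl}-\gamma_{kl}x_l-\frac{\gamma_{kl}x_l^2}{x_a-x_l}.
\]
This formula also holds at $p_k$ and $q_k$. The conditions on the columns in $I$ are instances of \eqref{main}. So the pair is a Cauchy pair.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:noties}]
(a) Sufficiency follows from Theorem \ref{thm:iden}. For necessity, let $(C,D)$ be confounded with $D\ne C$. The columns of $C$ have no ties. By Lemma \ref{lem:basic}(a), $H$ is connected, and the removal of any vertex cut leaves only isolated vertices. If $H$ is 3-connected, the pair is a genus-one pair. Otherwise a minimum cut leaves at least three isolated vertices. For any two of them, $k$ and $l$, the value of $u_{kl}$ at a third is nonzero because there are no ties. So Case 4 applies.

(b) For a genus-one pair, the nine functions $\phi_j^s\phi_k^t$ have poles of order at most two at four points and no other poles. By (G1), such functions form a space of dimension at most eight. So columns $j$ and $k$ of $C$ satisfy a nonzero relation of degree at most two in each variable. For a Cauchy pair, one of the three pairs $\{j,k\}$ lies in $L$, and \eqref{cauchy} shows that $u_{jk}$ is constant. Since $A_{ij}=w_jC_{ij}/(1+w_jC_{ij})$, either relation gives one of the same bidegree or less for $A$. The rank is then at most eight, and (a) completes the proof.

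(c) Let $n\ge5$. The complex matrices $C$ that are confounded with some $D\ne C$ form a constructible set. By the proof of (a), each of them has a tie, or has some $u_{kl}$ constant on the other rows, or has the form \eqref{genus}. The first two are nontrivial polynomial conditions. The third gives finitely many analytic families, with at most $3n+2<n(n-1)$ parameters. The constructible set thus has measure zero, and so lies in a hypersurface. Now $C$ is a rational function of $(\rho,A)$, and every positive matrix occurs as a value. The preimage of the hypersurface therefore has measure zero.

For $2\le n\le4$, the polynomial map from parameters to distributions goes from dimension $n^2-1$ to dimension $2^n-2$, which is smaller. Outside a set of measure zero its rank is locally constant, and there its fibers have positive dimension.
\end{proof}

\end{document}
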